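# Large dimensional rank correlation matrices under independence: Edgeworth expansions of all orders for non-polynomial analytic spectral statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $p\times p$ rank correlation matrices formed from $n$ observations of $p$ independent continuous variables, with $p/n$ in a compact subset of $(0,\infty)$. The entries may be any symmetric, centered, non-degenerate rank U-statistic of fixed order. This includes the Spearman, improved Spearman and Kendall matrices. For a test function analytic near an interval that asymptotically contains the spectrum, we prove that the distribution function of the linear spectral statistic has an Edgeworth expansion to every order in $1/n$ if and only if the function is not a polynomial. The statistic is discrete, and the main step shows that in the non-polynomial case its characteristic function is nevertheless negligible at all polynomially large frequencies. For the log-determinant of Spearman's matrix, with $p/n$ bounded below one, we compute the first correction and obtain an independence test whose size error is $O(n^{-2})$.

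## 1 Introduction

Classical multivariate analysis supplies asymptotic expansions as well as limit laws. Box (1949) expanded the null distributions of Gaussian likelihood ratio statistics, and Akita, Jin and Wakaki (2010) treated the Gaussian test of independence in high dimension. Expansions for rank statistics are harder to justify because their distributions are discrete; see Bickel and van Zwet (1978) and Does (1983).

When the dimension $p$ is proportional to the sample size $n$, many test statistics are linear spectral statistics (LSS), whose central limit theorem (CLT) for sample covariance matrices is due to Bai and Silverstein (2004). Bao, Lin, Pan and Zhou (2015) proved a CLT for polynomials of Spearman's matrix, and Li, Wang and Li (2021) treated Kendall's matrix. Chen and Wang (2024) covered analytic functions of Spearman's matrix and of Hoeffding's improved version, a U-statistic of order three. They proposed log-determinant tests and raised the problem of general U-statistic matrices. These theorems do not quantify the error of the normal approximation.

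Error bounds are known for matrices with independent entries. For Wigner matrices, Bao and He (2023) control the characteristic function up to frequency $n^{1-\varepsilon}$ and obtain the Kolmogorov rate $n^{-1/2+\varepsilon}$ or $n^{-1+\varepsilon}$. Cui, Hu, Bai and Hu (2025) obtain $n^{-1/2+\varepsilon}$ for sample covariance matrices. Bao and Munoz George (2024) bound high cumulants of polynomial statistics, and Collins and Nagatsu (2026) expand cumulants of smooth statistics in the classical invariant ensembles. An expansion of cumulants does not imply one of the distribution function, as lattice variables show. The usual route to an error $n^{-L}$ requires control of the characteristic function up to frequency $n^L$.

We obtain this control for every $L$. For independent continuous features and analytic test functions, under Assumptions A and B below, the contributions are the following.

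1. For non-degenerate rank U-statistic matrices of any fixed order, the LSS has an Edgeworth expansion of every order exactly when the test function is not a polynomial. No Cramér condition is assumed. We know of no earlier expansion of all orders for such statistics in a discrete matrix ensemble.
2. For non-polynomial functions, the CLT holds with Kolmogorov error $O(1/n)$, and a local limit theorem holds on intervals of any polynomially small length.
3. For Spearman's log-determinant, with $p/n$ bounded below one, the first correction is explicit. It shows that the rate $1/n$ is optimal and yields a test with size error $O(n^{-2})$.

Section 2 lists standard tools. Sections 3 and 4 state the results, and Section 5 discusses their scope. The proofs are in Section 6 and the Appendix.

## 2 Preliminary results

We write $\|\cdot\|_q$ for the $L^q$ norm, $\|\cdot\|$ for the operator norm and $\kappa_r$ for the $r$-th cumulant. The standard normal distribution function and density are $\Phi$ and $\varphi$. A quantity is *negligible* if it is $O(n^{-L})$ for every $L$. All statements are for large $n$.

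**Polynomial inequalities.** Let $h$ have degree at most $D$ on an interval of length $\ell$. Markov's inequality states that $\sup|h'|\le 2D^2\ell^{-1}\sup|h|$. Hence $\sup|h|$ is at most twice the supremum over any $\ell/(4D^2)$-dense subset. Bernstein's growth bound gives $|h(z)|\le C\sup|h|$ for complex $z$ within $\ell/D^2$ of the interval.

**Moment inequalities.** Let $q\ge2$. Let $\xi_j$ be independent uniform signs, put $\xi^S=\prod_{j\in S}\xi_j$, and let the coefficients $a_S$ be independent of $\xi$. The inequalities of Bonami and Minkowski give
$$\Big\|\sum_{|S|\le \ell}a_S\xi^S\Big\|_q\le C_{q,\ell}\Big(\sum_S\|a_S\|_q^2\Big)^{1/2}.\tag{1}$$
For martingale differences $d_j$, Burkholder's inequality gives $\|\sum d_j\|_q\le C_q(\sum\|d_j\|_q^2)^{1/2}$.

**Differencing.** Let $\Xi_1,\dots,\Xi_s,\Xi$ be independent, and let $\Xi_l^\pm$ be independent copies of $\Xi_l$. For real $F$, repeated use of the Cauchy–Schwarz inequality gives
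$$\big|\mathbb Ee^{iF(\Xi_1,\dots,\Xi_s,\Xi)}\big|^{2^s}\le\mathbb E\exp\Big(i\sum_{\omega\in\{\pm\}^s}\omega_1\cdots\omega_s\,F(\Xi_1^{\omega_1},\dots,\Xi_s^{\omega_s},\Xi)\Big).\tag{2}$$

**Smoothing.** Let $\Psi$ have limits $0$ and $1$ at $\mp\infty$, and a bounded integrable derivative with Fourier transform $\widehat\psi$. Esseen's inequality states that
$$\sup_x|\mathbb P(T\le x)-\Psi(x)|\le C\int_{-U}^{U}\frac{|\mathbb Ee^{itT}-\widehat\psi(t)|}{|t|}\,dt+\frac{C\sup|\Psi'|}{U}.\tag{3}$$

## 3 Main result

### 3.1 Rank correlation matrices of U-statistic type

Throughout, the variables $X_{ij}$ are independent, and for each *feature* $j$ the observations $X_{1j},\dots,X_{nj}$ have a common continuous law. We fix $0<y_-<y_+<\infty$. All estimates are uniform over $y_n=p/n\in\mathcal Y=[y_-,y_+]$.

Fix $d\ge2$. For a $d$-tuple $\mathbf i$ of distinct observations, let $r_j(\mathbf i)\in\mathfrak S_d$ be the rank vector of $(X_{ij})_{i\in\mathbf i}$. Given a kernel $h_n:\mathfrak S_d\to\mathbb R$, define the matrix $M$ by $M_{jj}=1$ and
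$$M_{jk}=\frac{(n-d)!}{n!}\sum_{\mathbf i}h_n\big(r_k(\mathbf i)\,r_j(\mathbf i)^{-1}\big),\qquad j\ne k.$$

**Assumption A.** The kernel satisfies $h_n(\sigma)=h_n(\sigma^{-1})$ and $\sum_\sigma h_n(\sigma)=0$. Each $h_n(\sigma)$ is a rational function of $n$, possibly constant, that is bounded as $n\to\infty$. Moreover, $\tau=\lim n\,\mathbb EM_{12}^2>0$.

This covers Kendall's matrix $K_n$ and the improved Spearman matrix $\widetilde\rho_n$, whose entries are
$$(\widetilde\rho_n)_{jk}=\frac{3}{n(n-1)(n-2)}\sum_{a,b,c\ \mathrm{distinct}}\operatorname{sign}(X_{aj}-X_{bj})\operatorname{sign}(X_{ak}-X_{ck}).$$
It covers Spearman's matrix $\rho_n$ through the identity of Hoeffding (1948),
$$\rho_n=\frac3{n+1}K_n+\frac{n-2}{n+1}\widetilde\rho_n.\tag{4}$$

**Assumption B.** The compact interval $\mathcal I$ contains the spectrum of $M$ with probability tending to one, uniformly over $y_n\in\mathcal Y$.

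This assumption only specifies where the test function must be analytic.

**Proposition 3.1.** *Under Assumption A, every sufficiently large interval $[-C,C]$ satisfies Assumption B. Put $\mathcal I_0=[\max(1-\sqrt{y_+},0)^2,(1+\sqrt{y_+})^2]$. For $\rho_n$ and $\widetilde\rho_n$ it suffices that the interior of $\mathcal I$ contain $\mathcal I_0$. For $K_n$ it suffices that it contain $\frac13+\frac23\mathcal I_0$.*

### 3.2 Edgeworth expansions

Let $f$ be real analytic on an open interval containing $\mathcal I$. If an eigenvalue leaves that interval, $\operatorname{tr}f(M)$ may be defined arbitrarily.

**Theorem 3.1.** *Suppose that Assumptions A and B hold and that $f$ is not affine. There are continuous functions $\mu_0,\mu_1$ and $\sigma>0$ on $\mathcal Y$, and polynomials $P_l(\cdot\,;y)$ with coefficients continuous in $y$, with the following properties. Put*
$$T_n=\frac{\operatorname{tr}f(M)-p\,\mu_0(y_n)-\mu_1(y_n)}{\sigma(y_n)},$$
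$$\Delta_{n,L}=\sup_x\Big|\mathbb P(T_n\le x)-\Phi(x)-\varphi(x)\sum_{l=1}^L\frac{P_l(x;y_n)}{n^l}\Big|.$$

*(i) If $f$ is not a polynomial, then $\Delta_{n,L}=O(n^{-L-1})$ for every $L\ge0$.*

*(ii) If $f$ is a polynomial of degree $k\ge2$, then $\Delta_{n,L}=O(n^{-L-1}+n^{-k/2+\varepsilon})$ for every $L\ge0$ and $\varepsilon>0$. In this case $T_n$ has an atom of mass at least $n^{-C}$ for some $C$, so no continuous approximation has negligible error.*

The key estimate is the following.

**Theorem 3.2.** *Suppose that Assumptions A and B hold, $k\ge2$, and $f$ is not a polynomial of degree less than $k$. For every $\varepsilon\in(0,\frac12)$,*
$$\sup_{n^\varepsilon\le|t|\le n^{k/2-\varepsilon}}\big|\mathbb Ee^{it\operatorname{tr}f(M)}\big|\quad\text{is negligible.}$$

**Corollary 3.1.** *Under the conditions of Theorem 3.1, $\sup_x|\mathbb P(T_n\le x)-\Phi(x)|=O(1/n)$ if $f$ is not quadratic. If $f$ is not a polynomial, then for every fixed $a\ge1$, uniformly in $x$,*
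$$n^a\,\mathbb P(x<T_n\le x+n^{-a})=\varphi(x)+O(1/n).$$

The two assertions follow by taking $L=0$ and $L\ge a$, respectively.

**Remark 3.1.** For $\rho_n$, $\widetilde\rho_n$ and $K_n$, uniqueness of limits identifies $\mu_0,\mu_1,\sigma^2$ with the centering, mean and variance in the known CLTs. In general, all coefficients are limits of Taylor coefficients of the rational functions that give the moments of polynomial statistics; see Lemma A.3.

## 4 Application

The test of Chen and Wang (2024) based on Stein's loss rejects independence for small values of $\log\det\rho_n$. Put $N=n-1$ and
$$v_n=2\sum_{j=0}^{p-1}\Big(\frac1{N-j}-\frac1N\Big),\qquad\lambda_n=\frac{y_n^2}{n(1-y_n)},\qquad\gamma_n=\frac{9y_n^2}{25n},$$
$$a_n=\sum_{j=0}^{p-1}\log\Big(1-\frac jN\Big)-\frac{v_n}2-\frac{\lambda_n}3-\gamma_n,\qquad b_n^2=v_n+2\lambda_n+2\gamma_n.$$

**Theorem 4.1.** *If $y_+<1$, then uniformly in $x$,*
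$$\mathbb P\Big(\frac{\log\det\rho_n-a_n}{b_n}\le x\Big)=\Phi(x)+\frac{2\lambda_n}{3b_n^3}(x^2-1)\varphi(x)+O(n^{-2}).$$

Let $z_\alpha$ be the upper $\alpha$-quantile of $\Phi$, for fixed $\alpha\in(0,1)$. It follows that the rejection region
$$\Big\{\log\det\rho_n\le a_n-b_nz_\alpha-\frac{2\lambda_n}{3b_n^2}(z_\alpha^2-1)\Big\}$$
has probability $\alpha+O(n^{-2})$ for all continuous marginals. A change of location and scale cannot remove the skewness term, so the rate $1/n$ in Corollary 3.1 cannot be improved in general.

**Remark 4.1.** The proof compares $\rho_n$ with the Pearson correlation matrix of Gaussian data. Through order $1/n$, their log-determinants differ in law only by the terms $\gamma_n=\varkappa^2y_n^2/(4n)$, where $\varkappa=-6/5$ is the excess kurtosis of the uniform law. This kurtosis cancels in the CLT and returns, squared, at the next order.

## 5 Discussion

The dichotomy in Theorem 3.1 has a simple source. The interaction of $k$ features in $\operatorname{tr}f(M)$ has size $n^{-k/2}$, and its strength is a divided difference of $f'$ at $k$ points. A non-polynomial function has non-vanishing interactions of every order, and these smooth the distribution on successively finer scales.

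We treat only the null hypothesis. Degenerate kernels such as Hoeffding's $D$, studied by Dong, Han and Yao (2026), are excluded. We do not claim that the exponent $k/2$ in Theorem 3.1(ii) is sharp, and we do not determine the smallest interval $\mathcal I$ for a general kernel.

## 6 Proof

### 6.1 Proof sketch

Put $W=M-I_p$. We allow additional independent features and write $W_J$ for the corresponding matrix on a set $J$ of features. Fix an integer $\bar y\ge y_+$, and take $K$ from Lemma A.1.

Let $\mathcal G$ be the class of bounded measurable functions that equal $\sum_q a_q\mathrm{Ch}_q(x/K)$ on $[-K,K]$, with $|a_q|\le Ce^{-c\sqrt q}$ for some $C,c>0$. Here $\mathrm{Ch}_q$ is the Chebyshev polynomial of the first kind. Cutoff functions $\chi$ with $\sup|\chi^{(l)}|\le C^{l+1}l!^2$ exist. They and their products with analytic functions belong to $\mathcal G$, by the usual estimate for Fourier coefficients.

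**Lemma 6.1.** *Let $f\in\mathcal G$ and $F=\operatorname{tr}f(W)$.*

*(a) Each $\kappa_r(F)$ has an asymptotic expansion $\sum_{l\ge l_r}c_{r,l}(y_n)n^{-l}$ with smooth coefficients, where $l_1=-1$ and $l_r=\lceil r/2\rceil-1$ for $r\ge2$.*

*(b) There is $C$ such that $|\kappa_r(F)|\le(Cr)^{Cr}n^{-r/6}$ for all $r\ge3$.*

*(c) Under Assumption B, the probability that $M$ has an eigenvalue outside a fixed neighborhood of $\mathcal I$ is negligible.*

By (c), we may multiply the test function by a cutoff and shift its argument. Thus in both theorems the statistic becomes $F=\operatorname{tr}f(W)$, where $f\in\mathcal G$ is analytic near $\mathcal I-1$.

Next we measure interactions. Attach to each index $j$ two independent features $j^+$ and $j^-$ outside $J$. For a finite set $S$ of indices, define
$$Z_S=n^{|S|/2}\,2^{-|S|}\sum_{\omega\in\{\pm\}^S}\omega^S\operatorname{tr}f\big(W_{J\cup\{j^{\omega_j}:j\in S\}}\big).$$

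**Lemma 6.2.** *Fix $f\in\mathcal G$, $k\ge2$ and $q\ge1$, and let $|J|\le\bar yn$.*

*(a) If $|S|=k$, then $\|Z_S\|_q=O(1)$.*

*(b) Let $A,A'$ be disjoint, with $|A|=|A'|<k$. For $H$ of size $k-|A|$ disjoint from $A\cup A'$, put*
$$V_H=Z_{A\cup H}Z_{A'\cup H}-\mathbf 1_{A=\emptyset}\,\mathbb EZ_H^2.$$
*If $\iota$ of the sets $H_1,\dots,H_q$ are disjoint from all the others, then $\mathbb E\prod_aV_{H_a}=O(n^{-\iota/6})$.*

*(c) If $|S|=k$ and $|J|/n\to y\in\mathcal Y$, then*
$$\mathbb EZ_S^2\longrightarrow\frac{(k-1)!}{2^{k-1}y^k}\int f'[x_1,\dots,x_k]^2\,\nu_y(dx_1)\cdots\nu_y(dx_k).\tag{5}$$
*Here the brackets denote a divided difference, and $\nu_y$ is a finite positive measure with infinite support. Under Assumption B, this support lies in $\mathcal I-1$.*

We prove these estimates for polynomials by counting and transfer them to $\mathcal G$ with Lemma A.3. The transfer adapts the polynomial method of Chen, Garza-Vargas, Tropp and van Handel (2024); see also Chen, Garza-Vargas and van Handel (2024) and Collins and Nagatsu (2026).

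Lemma 6.1 handles low frequencies, and Lemma 6.2 together with (2) handles high frequencies. The use of (2) for characteristic functions goes back to Weyl and to Götze (1979). Its combination with a Taylor expansion of the nonlinear phase follows work on subgraph counts by Berkowitz (2018) and Sah and Sawhney (2022).

### 6.2 Proof of Lemma 6.1

In the terminology of Lemma A.3, $\kappa_r(F)$ is a trace form of degree $r$ and weight at most $r^r$. For polynomial $f$, it is $O(n)$ when $r=1$ and $O(n^{1-r/2})$ when $r\ge2$, by Lemmas A.1 and A.2. Lemma A.3 gives (a) and (b), since $1-r/2\le-r/6$ for $r\ge3$.

For (c), choose $\chi\in\mathcal G$ with $0\le\chi\le1$, equal to $0$ on $\mathcal I-1$ and to $1$ outside the shifted neighborhood. Then $U=\operatorname{tr}\chi(W)$ vanishes with probability tending to one, and its fourth central moment is bounded by (a). Hence $\mathbb EU^2\to0$.

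The coefficients of order $n$ and $1$ in $\kappa_1(U)$ and $\kappa_2(U)$ therefore vanish at rational points of $\mathcal Y$, and so on all of $\mathcal Y$. Thus $\kappa_r(U)=O(n^{-r/6})$ for every $r\ge1$. It follows that $\mathbb P(U\ge1)\le\mathbb EU^q=O(n^{-q/6})$ for every $q$. ∎

### 6.3 Proof of Lemma 6.2

Up to explicit powers of $n$, the expectations in the lemma are trace forms, taking $q$ even in (a). Chebyshev partial sums of $f$ converge in $C^k[-K,K]$. By Lemma A.3(a), it therefore suffices to treat polynomial $f$.

**Step 1. Expansion in cycles.** For features $u,v\notin J$, put
$$Q^{(0)}_{uv}=W_{uv},\qquad Q^{(a)}_{uv}=W_{uJ}W_J^{a-1}W_{Jv}\ \ (a\ge1),\qquad Y_{uv}^{(a)}=\sqrt n\,\big(Q_{uv}^{(a)}-\mathbb EQ_{uv}^{(a)}\big).$$
Lemma A.2(b) shows that $\mathbb EQ^{(a)}_{uu}$ is bounded and that $\mathbb EQ_{uv}^{(a)}=0$ for $u\ne v$. It also gives two facts.

- **(Y1)** The $Y$'s have bounded moments, and their joint cumulants of order $r\ge3$ are $O(n^{-r/6})$.
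- **(Y2)** For $u\ne v$, the variables $Y_{uv}^{(a)}$ and $Y_{u'v'}^{(a')}$ are uncorrelated unless $\{u,v\}=\{u',v'\}$.

We use formal series in $1/z$ and write $\operatorname{Res}$ for the coefficient of $z^{-1}$. Put $Q(z)=\sum_aQ^{(a)}z^{-a}$, define $Y(z)$ likewise, and let $g_n(z)=1/(z-\mathbb EQ_{uu}(z))$. For a finite set $U$ of features outside $J$, the Schur complement of $z-W_J$ in $z-W_{J\cup U}$ is
$$z-Q_U(z)=g_n^{-1}\big(I-n^{-1/2}g_nY_U(z)\big).\tag{6}$$
We also have $\operatorname{tr}f(W)=pf(0)-\operatorname{Res}[f'(z)\log\det(I-W/z)]$. Consequently,
$$\operatorname{tr}f(W_{J\cup U})=\operatorname{tr}f(W_J)+c_n|U|+\sum_{l=1}^{\deg f}\frac{\operatorname{Res}[f'g_n^l\operatorname{tr}Y_U^l]}{l\,n^{l/2}},$$
where $c_n$ is deterministic.

Expand $\operatorname{tr}Y_U^l$ over closed walks. The alternating sum defining $Z_S$ removes every walk that misses an index of $S$. Hence $Z_S=Z_S^0+n^{-1/2}Z_S^1$, where
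$$Z_S^0=\frac1{k2^k}\sum_\omega\omega^S\sum_{(u_1,\dots,u_k)}\operatorname{Res}\big[f'g_n^k\,Y_{u_1u_2}Y_{u_2u_3}\cdots Y_{u_ku_1}\big].\tag{7}$$
The inner sum runs over orderings of $\{j^{\omega_j}:j\in S\}$. Both $Z_S^0$ and $Z_S^1$ are polynomials with bounded coefficients in the $Y$'s whose endpoints are attached to $S$. Part (a) follows from (Y1).

**Step 2. Decorrelation.** Write $V_H=V_H^0+n^{-1/2}V_H^1$, where $V_H^0$ is defined with $Z^0$ in place of $Z$. Expand the product, and express each moment as a sum over partitions of its $Y$-factors. Suppose that $H$ is disjoint from the other sets and that $V_H^0$ is selected. We claim that only partitions placing one of its factors in a block of size at least three contribute.

If $A=\emptyset$, then $V_H^0$ is centered, so partitions that do not connect it to the rest of the product cancel. By (Y2), a connecting block has size at least three. If $A\ne\emptyset$ and $k=2$, the same argument applies to the centered variable $Z_{A\cup H}^0$.

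If $A\ne\emptyset$ and $k\ge3$, each cycle in $Z^0_{A\cup H}$ has an edge joining $A$ to $H$. No other $Y$-factor in the product has the same endpoints, so (Y2) again proves the claim.

By (Y1), every member of a block of size at least three contributes a factor $n^{-1/6}$. Selecting $V_H^1$ instead contributes $n^{-1/2}$. This proves (b).

**Step 3. The second moment.** By Lemmas A.1 and A.3, the expected spectral distribution of $W_J$ converges, with all moments, to a centered law $\mathfrak m_y$ on $[-K,K]$. Let $g(z)=\int(z-x)^{-1}\mathfrak m_y(dx)$. The Nevanlinna representation gives
$$z-\frac1{g(z)}=\int\frac{\nu_y(dx)}{z-x}$$
for a finite positive measure $\nu_y$ on the convex hull of $\operatorname{supp}\mathfrak m_y$. Under Assumption B this hull lies in $\mathcal I-1$.

Let $G(z)=(z-W_{J\cup\{u,v\}})^{-1}$. By (6), we have $G_{uu}=g_n+o(1)$ and $\sqrt nG_{uv}=g_n^2Y_{uv}+o(1)$, coefficientwise in $L^2$. Exchangeability gives $g_n\to g$. Taking expectations in the resolvent identity for $(G(z)G(\zeta))_{uu}$ yields
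$$\frac{g(z)-g(\zeta)}{\zeta-z}=g(z)g(\zeta)+y\,g(z)^2g(\zeta)^2\,\Gamma(z,\zeta),$$
where $\Gamma(z,\zeta)=\lim\mathbb EY_{uv}(z)Y_{uv}(\zeta)$. Equivalently,
$$y\,g(z)g(\zeta)\Gamma(z,\zeta)=\int\frac{\nu_y(dx)}{(z-x)(\zeta-x)}.\tag{8}$$

For $k\ge3$, formula (7) contains $2^{k-1}(k-1)!$ distinct cycles, each with coefficient $\pm2^{1-k}$. They are asymptotically orthogonal by (Y1) and (Y2). Hence
$$\mathbb EZ_S^2\to2^{1-k}(k-1)!\operatorname{Res}_z\operatorname{Res}_\zeta\Big[f'(z)f'(\zeta)\big(g(z)g(\zeta)\Gamma(z,\zeta)\big)^k\Big].$$
For $k=2$ the same formula follows from $\operatorname{cov}(Y_{uv}(z)^2,Y_{uv}(\zeta)^2)\to2\Gamma^2$. Inserting (8) and using $\operatorname{Res}[f'(z)/\prod_l(z-x_l)]=f'[x_1,\dots,x_k]$ gives (5).

**Step 4. The support is infinite.** Let $P$ be monic of degree $a\ge1$. Condition on features $1$ and $2$, and take the Hoeffding decomposition of $P(W)_{12}$ in the other features. For a set $U$ of $a-1$ of them, the component is $\prod_{j\in U}(1-\mathbb E_j)\Sigma_U$. Here $\mathbb E_j$ integrates out feature $j$, and $\Sigma_U$ sums the products of entries along the $(a-1)!$ paths from $1$ to $2$ through all of $U$.

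Represent each $\mathbb E_j$ by an independent copy of feature $j$. By (Y1) and (Y2), only pairs of identical paths contribute to the squared norm at leading order. This squared norm is therefore $((a-1)!\,\tau^a+o(1))n^{-a}$. Summing over $U$ gives
$$\int P^2\,d\mathfrak m_y\ge\limsup\,(p-1)\,\mathbb EP(W)_{12}^2\ge(y\tau)^a>0.$$
So $\mathfrak m_y$ has infinite support. Then $g$ is not rational, and $\nu_y$ has infinite support too. ∎

### 6.4 Proof of Theorem 3.2

If the integral in (5) vanished, $f'$ would agree on $\operatorname{supp}\nu_y$ with a polynomial of degree at most $k-2$. Analyticity and the hypothesis exclude this. By compactness of $\mathcal Y$,
$$\mathbb EZ_S^2\ge c>0\qquad\text{when }|S|=k,\ |J|=p-k.\tag{9}$$

Put $\delta=\varepsilon/k$, $\eta=\delta/10$ and $m=\lceil n(n^\eta/|t|)^{2/k}\rceil$. Then
$$n^\delta\le m\le2n^{1-\delta},\qquad\theta:=|t|(m/n)^{k/2}\asymp n^\eta.$$
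Choose disjoint blocks $B_1,\dots,B_k\subset\{1,\dots,p\}$ of size $m$. Let $B$ be their union and $J_0$ its complement. A *transversal* is a set with exactly one element in each block.

**Step 1. Reduction to an almost linear phase.** For $\xi\in\{\pm\}^B$, write
$$F(\xi)=\operatorname{tr}f\big(W_{J_0\cup\{j^{\xi_j}:j\in B\}}\big)=\sum_{S\subset B}\widehat F(S)\xi^S.$$
For fixed $\xi$, the discrete derivative $\partial_SF(\xi)=\sum_{S'\supset S}\widehat F(S')\xi^{S'\setminus S}$ has the law of $n^{-|S|/2}Z_S$ with $|J|=p-|S|$. Its average over $\xi$ is $\widehat F(S)$. For fixed $|S|,\ell\ge2$, Lemma 6.2(a) and Parseval's identity give
$$\|\widehat F(S)\|_q=O(n^{-|S|/2}),\qquad\sum_{|S|\ge\ell}\mathbb E\widehat F(S)^2\le\sum_{|S|=\ell}\mathbb E(\partial_SF)^2=O\big((m/n)^\ell\big).\tag{10}$$

Apply (2) with $s=k-1$ and $\Xi_l^\pm=(j^{\pm\xi_j})_{j\in B_l}$, and average over uniform $\xi$. The resulting phase is $2^{k-1}t\sum'\widehat F(S)\xi^S$, where $\sum'$ runs over sets that meet each of $B_1,\dots,B_{k-1}$ in an odd number of points.

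Fix $L$. By (10), for a sufficiently large fixed $\ell$, deleting the sets with $|S|\ge\ell$ costs $O(n^{-L})$. Let $\mathbb E'$ average only over the signs in $B_k$. Sets that miss $B_k$ contribute a factor of modulus one outside $\mathbb E'$. Therefore
$$|\mathbb Ee^{itF}|^{2^{k-1}}\le\mathbb E\Big|\mathbb E'\exp\Big(i\sum_{j\in B_k}c_j\xi_j+iR\Big)\Big|+O(n^{-L}),\tag{11}$$
where
$$c_j=2^{k-1}t\sum_{S\ni j\ \mathrm{transversal}}\widehat F(S)\xi^{S\setminus\{j\}}$$
and $R$ collects the remaining sets, which satisfy $k<|S|<\ell$. By (1) and (10), for every $q$,
$$\|c_j\|_q\le C\theta m^{-1/2}=O(n^{\eta-\delta/2}),\qquad\|R\|_q\le C\theta(m/n)^{1/2}=O(n^{\eta-\delta/2}).\tag{12}$$

**Step 2. The linear part is large.** Let $J$ consist of $J_0$ and $km-k$ new features, and define $Z_S$ with this $J$ for all transversals. Resampling one new feature changes $Z_S$ by $O(n^{-1/2})$ in $L^q$, by Lemma 6.2(a) at order $k+1$. Burkholder's inequality shows that $Z_S$ is within $O(\sqrt{m/n})$ in $L^q$ of its conditional mean given $J_0$ and the features attached to $S$.

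The same holds for $n^{k/2}\partial_SF(\xi)$, with the same conditional mean. Averaging over $\xi$ gives
$$\|n^{k/2}\widehat F(S)-Z_S\|_q=O(\sqrt{m/n}).$$
By (1), the quantity $(\sum_jc_j^2)^{1/2}/(2^{k-1}\theta)$ is then within $O(\sqrt{m/n})$ in $L^q$ of $\sqrt V$, where
$$V=m^{-k}\sum_{j\in B_k}\Big(\sum_{S\ni j\ \mathrm{transversal}}Z_S\,\xi^{S\setminus\{j\}}\Big)^2.$$

Expand the square, writing the two transversals as $A\cup H$ and $A'\cup H$ with intersection $H$. This gives
$$V-\mathbb EZ_S^2=\sum_{A,A'}m^{-|A|}\,\xi^{A\cup A'}\,\overline V_{A,A'},$$
where $\overline V_{A,A'}$ is the average of $V_H$ over transversals $H$ of the blocks not met by $A$.

Among $q$-tuples of such sets $H$, the proportion with exactly $\iota$ members disjoint from all the others is $O(m^{-(q-\iota)/2})$. Lemma 6.2(b), with $q$ even, gives $\|\overline V_{A,A'}\|_q=O(m^{-1/6})$. There are $O(m^{2a})$ pairs with $|A|=a$, and each set $A\cup A'$ arises at most $2^k$ times. Hence (1) gives $\|V-\mathbb EZ_S^2\|_q=O(m^{-1/6})$.

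Since $q$ is arbitrary, (9) and (12) show that, outside an event of negligible probability,
$$\max_j|c_j|\le1,\qquad\sum_jc_j^2\ge c\,n^{2\eta}.\tag{13}$$

**Step 3. Conclusion.** By (12), replacing $e^{iR}$ in (11) by a Taylor polynomial of large fixed degree costs $O(n^{-L})$. This is a polynomial of bounded degree in the signs of $B_k$. Its coefficients have total absolute value at most $n^C$, because $|F|\le Cn$.

The event (13) does not involve these signs. On it, each monomial $\xi^U$ of bounded degree satisfies
$$\big|\mathbb E'\xi^Ue^{i\sum c_j\xi_j}\big|\le\prod_{j\notin U}|\cos c_j|\le\exp\Big(-\frac12\sum_{j\notin U}c_j^2\Big)\le Ce^{-cn^{2\eta}}.$$
Off that event, we bound the original integrand in (11) by one. Thus (11) is $O(n^{-L})$ for every $L$. ∎

### 6.5 Proof of Theorem 3.1

**Step 1. Normalization.** In the notation of Lemma 6.1, take $\mu_0(y)=c_{1,-1}(y)/y$, $\mu_1=c_{1,0}$ and $\sigma^2=c_{2,0}$. If $\sigma(y)=0$, then $\operatorname{var}F=O(1/n)$ along a sequence with $|y_n-y|\le1/n$. This contradicts Theorem 3.2 at $t=n^{1/4}$. So $\sigma>0$ on $\mathcal Y$, and $\kappa_1(T_n)=O(1/n)$ and $\kappa_2(T_n)=1+O(1/n)$.

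**Step 2. Low frequencies.** By Lemma 6.1(b), we can choose $\gamma\in(0,\frac14)$ and an even integer $D\asymp n^{4\gamma}$ such that $|\kappa_r(T_n)|D^{r/2}\le n^{-r/12}$ for $3\le r\le D$. The entire function
$$\psi(w)=\exp\Big(\sum_{r\le D}\kappa_r(T_n)\frac{w^r}{r!}\Big)$$
is bounded by $e^D$ on $|w|=\sqrt D$. Its $r$-th Taylor coefficient is thus at most $e^DD^{-r/2}$ in modulus, and it equals $\mathbb ET_n^r/r!$ for $r\le D$. Taylor's formula gives
$$|\mathbb Ee^{itT_n}-\psi(it)|\le3\big(e|t|/\sqrt D\big)^D,\qquad|t|\le n^\gamma.$$

In $\psi(it)$, the cumulants beyond a large fixed order contribute $O(|t|n^{-L-1})$ to the exponent. Expand the others by Lemma 6.1(a). The coefficient of $n^{-l}$ in the exponent has degree at most $2l+2$ in $t$, so all corrections are $o(1)$ for $|t|\le n^\gamma$. Exponentiating, we obtain in this range
$$\mathbb Ee^{itT_n}=e^{-t^2/2}\Big(1+\sum_{l=1}^L\frac{\pi_l(it;y_n)}{n^l}+O\Big(\frac{|t|+|t|^{C}}{n^{L+1}}\Big)\Big)+O(|t|n^{-L-2}),\tag{14}$$
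where the $\pi_l$ are polynomials without constant term. Define $P_l$ by requiring that $(\varphi P_l)'$ have Fourier transform $e^{-t^2/2}\pi_l(it)$.

**Step 3. Smoothing.** Apply (3), using (14) for $|t|\le n^\gamma$ and Theorem 3.2 for larger $|t|$. For non-polynomial $f$, take $U=n^{L+1}$ and $k>2L+4$. For a polynomial of degree $k$, take $U=n^{k/2-\varepsilon}$. This proves the upper bounds.

Finally, $\operatorname{tr}W^a$ is determined by the numbers of closed walks, with one tuple $\mathbf i$ per step, that display each of the $d!^a$ sequences of rank patterns. These are boundedly many integers of polynomial size. A polynomial statistic therefore takes at most $n^C$ values, which gives the atom. ∎

## Appendix A. Auxiliary lemmas

**Lemma A.1.** *There is $K$ such that $\mathbb E\|W_J\|^q\le(K/4)^q$ whenever $1\le q\le n$ and $|J|\le(\bar y+1)n$.*

*Proof.* The symmetric matrix $(h_n(\sigma'\sigma^{-1}))_{\sigma,\sigma'}$ annihilates constants. It thus equals $\sum_{a\le d!}\beta_a\phi_a(\sigma)\phi_a(\sigma')$, with bounded $\beta_a$ and bounded centered $\phi_a$.

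Following Hoeffding (1963), average over all choices of $n'=\lfloor n/d\rfloor$ disjoint tuples. This writes $W_J+h_n(\mathrm{id})I$ as an average of matrices $\sum_a\beta_aU_a^\top U_a/n'$, where each $U_a$ is $n'\times|J|$ with i.i.d. bounded centered entries. Such a matrix satisfies $\mathbb P(\|U_a\|>C(\sqrt n+s))\le2e^{-s^2}$ (Vershynin, 2018, Theorem 4.4.5). Minkowski's inequality completes the proof. ∎

**Lemma A.2.** *Let $|J|\le\bar yn$, and fix all exponents.*

*(a) For $r\ge2$, the joint cumulant of $\operatorname{tr}W_J^{q_1},\dots,\operatorname{tr}W_J^{q_r}$ is $O(n^{1-r/2})$.*

*(b) For $r\ge1$, the joint cumulant of $r$ variables $Q_{uv}^{(a)}$ is $O(n^{1-r})$. It vanishes if some feature occurs exactly once among their $2r$ endpoints.*

*Proof.* Expand each argument over walks, and each step over tuples $\mathbf i$. Since $W$ has zero diagonal, each step has two *ends* at different features. The end at $j$ uses the variables $(X_{ij})_{i\in\mathbf i}$.

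Group the ends into *classes*, the connected components under sharing a variable. Group the steps into *strands*, the connected components under having ends in a common class. Form the bipartite multigraph whose vertices are the visited features and the strands, and whose edges are the classes. Each walk induces a walk in this graph. An edge $\alpha$ is traversed $m_\alpha$ times in total, where $m_\alpha$ is its number of ends.

Different classes use independent variables, and the kernel is centered in each rank vector. So a term of the cumulant vanishes unless every $m_\alpha\ge2$ and the $r$ walks are connected through shared classes. This proves the vanishing statement.

Suppose that there are $e$ steps, $s$ strands and $v$ visited features in $J$. A strand of $\ell$ steps uses at most $d\ell-(\ell-1)$ observations. Each of the finitely many coincidence patterns therefore contributes $O(n^{v+s-e})$.

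For (a), we use a spanning tree count in the manner of Anderson and Zeitouni (2006). The graph is connected with $v+s$ vertices. A closed walk that stays in a fixed spanning tree traverses each of its edges at least twice. Assign such a walk to an edge that it shares with another walk. A tree edge assigned $b$ walks then has $m_\alpha\ge b+2$. Every other walk traverses an edge outside the tree. Hence $2e\ge2(v+s-1)+r$, which proves (a).

For (b), delete the endpoint features. The remaining graph is still connected, because walks that share a class share its strand. It has at least $v+s-1$ edges, and these carry $2e-2r$ ends. Hence $2e-2r\ge2(v+s-1)$. ∎

A *trace form* of degree $r$ and weight $w$ is a finite linear combination $\Lambda(f)$ of expressions
$$\prod_{B\in\pi}\mathbb E\prod_{a\in B}\operatorname{tr}f(W_{J\cup S_a}),$$
with constant coefficients of total absolute value at most $w$. In each expression, $\pi$ is a partition of $\{1,\dots,r\}$ and the $S_a$ are fixed finite sets of features outside $J$.

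**Lemma A.3.** *Let $b\ge-r$. Suppose that $\Lambda(P)=O(n^{-b})$ for each polynomial $P$, uniformly in $|J|\le\bar yn$. Let $f\in\mathcal G$.*

*(a) $\Lambda(f)$ has a uniform asymptotic expansion $\sum_{l\ge\lceil b\rceil}c_l(|J|/n)n^{-l}$, as does each $\Lambda(P)$. Each $c_l$ is smooth and is the limit of the corresponding coefficients for the Chebyshev partial sums of $f$.*

*(b) If all $S_a$ are empty and $0\le b\le r$, then $|\Lambda(f)|\le w(Cr)^{Cr}n^{-b}$, with $C$ independent of $\Lambda$, $r$ and $b$.*

*Proof.* Polarize $\Lambda$ to a symmetric $r$-linear form, which is still $O(n^{-b})$ on polynomials. Evaluate it at $\mathrm{Ch}_{q_a}(\cdot/K)$ for $a\le r$. Put $q=\sum(1+q_a)$, $x=1/n$ and $y=|J|/n$.

Sort the terms of each moment by the coincidences among features and among observations. Each pattern is counted by falling factorials of $|J|$ and $n$. Consequently,
$$x^r\Lambda=\mathcal N(x,y)/\mathcal D(x)^q,$$
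where $\mathcal D$ is a fixed polynomial with $\mathcal D(0)=1$, and $\mathcal N$ is a polynomial in $x$, $x^{-1}$ and $y$ of degree at most $Cq$.

Lemma A.1 and the bound $|\mathrm{Ch}_j(u)|\le\max(1,2|u|)^j$ give $|\mathcal N|\le wC^r$ at all admissible points with $n\ge n_0:=C_0q^2$. For $C_0$ large, Markov's inequality extends this bound to all $y\in[0,\bar y]$. In particular, $\mathcal N$ has no negative powers of $x$.

The points $1/n$ with $n\ge n_0$ have gaps at most $n_0^{-2}$, so the bound extends in turn to $x\in[0,1/n_0]$. Bernstein's bound then gives $|\mathcal N/\mathcal D^q|\le wC^r$ on a complex disc $|x|\le1/(C_1q^4)$.

The Taylor coefficients at $x=0$ are polynomials in $y$. Those of order below $r+b$ vanish at rational $y$ by hypothesis, and hence identically. Cauchy's estimates give $|c_l|\le wC^r(C_1q^4)^{r+l}$. For integers $L\ge b$ and $n\ge2C_1q^4$, they also give
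$$\Big|\Lambda-\sum_{b\le l<L}c_l(y)n^{-l}\Big|\le wC^r(C_1q^4)^{r+L}n^{-L}.\tag{15}$$
By Markov's inequality, each $y$-derivative of $c_l$ costs a further factor $Cq^2$.

Now let $r\le n^{1/25}$, and truncate the Chebyshev series of $f$ at degree $n^{1/5}$. This changes $\Lambda(f)$ by at most $w(Cn)^re^{-cn^{1/10}}$. Indeed, the coefficient decay applies on $\{\|W\|\le K\}$, and on the complement we use $\mathbb E(2\|W\|/K)^n\le2^{-n}$.

All retained terms have $q^4=o(n)$, so (15) applies to them. We sum it using
$$\sum_{q_1,\dots,q_r}|a_{q_1}\cdots a_{q_r}|\,q^s\le C^r(Cs)^{2s},\qquad s\ge1.$$
For fixed $r$, the series defining $c_l$ converge with all derivatives, and their omitted tails are negligible. This proves (a). Taking $L=\lceil b\rceil$ proves (b) for $r\le n^{1/25}$. For larger $r$, the trivial bound $|\Lambda(f)|\le w(Cn)^r$ implies (b). ∎

**Proof of Proposition 3.1.** The first claim follows from Lemma A.1. For the others, interlacing lets us take $p=\lfloor y_+n\rfloor$, and we may assume that the $X_{ij}$ are uniform on $[0,1]$.

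Let $s_j\in\mathbb R^n$ be the centered rank vector of feature $j$, scaled so that $|s_j|^2=n$. Then $(\rho_n)_{jk}=s_j^\top s_k/n$. Let $E$ have columns $s_j-\sqrt{12}(X_{\cdot j}-\overline X_j\mathbf 1)$. These columns are independent. Their coordinates are exchangeable, sum to zero and are $O(n^{-1/2})$ in $L^4$. Hence $\mathbb E\operatorname{tr}(E^\top E)^2=O(n)$ and $\|E\|=o_P(\sqrt n)$.

The centered sample covariance matrix of bounded i.i.d. entries with unit variance has largest eigenvalue at most $(1+\sqrt{y_+})^2+o_P(1)$. If $y_+<1$, its smallest eigenvalue tends to $(1-\sqrt{y_+})^2$ (Bai and Yin, 1993; Xiao and Zhou, 2010). This proves the claim for $\rho_n$. Identity (4) and Lemma A.1 give it for $\widetilde\rho_n$.

For $K_n$, project the array $(\operatorname{sign}(X_{aj}-X_{bj}))_{a<b}$ onto the arrays $(x_a-x_b)_{a<b}$ and onto their orthogonal complement. This gives
$$K_n=\frac{2(n+1)}{3n}\rho_n+\frac{n-2}{3n}B,$$
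where $B$ is the Gram matrix of i.i.d. unit vectors in the complement. The complement is the exterior square of the standard representation of $\mathfrak S_n$, which is irreducible of dimension $D=\binom{n-1}2$. By Schur's lemma these vectors are isotropic, so
$$\mathbb E\operatorname{tr}(B-I)^4\le p^4D^{-3}+2p^3D^{-2}+p^2\,\mathbb EB_{12}^4.$$
By (Y1), $\mathbb EB_{12}^6=O(n^{-3})$, and so $\mathbb EB_{12}^4\le(D^{-1}\mathbb EB_{12}^6)^{1/2}=O(n^{-5/2})$. Thus $\|B-I\|\to0$ in probability. ∎

**Proof of Theorem 4.1.** Let $s_j$ be as above and put $\Pi=I_n-\mathbf 1\mathbf 1^\top/n$. Starting from $P_0=\Pi$, set $v=P_js_{j+1}$ and $P_{j+1}=P_j-vv^\top/|v|^2$. If $v=0$, remove any direction from the range of $P_j$. With $A_j=P_j-(1-j/N)\Pi$, we have
$$\det\rho_n=\prod_{j<p}q_j,\qquad q_j=1-\frac jN+\frac1n\,s_{j+1}^\top A_js_{j+1}.$$

**Step 1. Quadratic forms.** Let $s=s_1$, and let $s'$ be uniform on the sphere of radius $\sqrt n$ in $\mathbf 1^\perp$. By exchangeability and Möbius inversion,
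$$\mathbb E\,s(i_1)\cdots s(i_r)=\sum_\pi c_n(\pi)\,\mathbf 1\{i\text{ is constant on the blocks of }\pi\}.$$
Here $c_n(\pi)$ tends to the corresponding product of cumulants of the standardized uniform law. The same holds for $s'$ with normal cumulants.

Let $A$ be symmetric, with $A\mathbf 1=0$ and $\operatorname{tr}A=0$. Then $\mathbb E(s^\top As)^r$ is a combination of sums indexed by multigraphs with $r$ edges, and graphs with a leaf or an isolated loop contribute zero. In the remaining sums every index occurs in at least two factors. The Cauchy–Schwarz inequality gives $\|s^\top As\|_r\le C_r\|A\|_F$. Likewise $\|a^\top s\|_r\le C_r|a|$ for $a\perp\mathbf 1$.

Suppose also that $\|A\|\le1$. Put $D(A)=\sum_i A_{ii}^2$ and $\delta_r=\mathbb E(s^\top As)^r-\mathbb E(s'^\top As')^r$. For $r=2$ only $\operatorname{tr}A^2$ and $D(A)$ occur, the latter with coefficient $\varkappa+o(1)$. Write $s'=Os$, with $O$ Haar orthogonal on $\mathbf 1^\perp$. Since $\mathbb ED(O^\top AO)=\frac{2N}{n(N+2)}\operatorname{tr}A^2$, we get
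$$\delta_2=(\varkappa+o(1))\Big(D(A)-\frac{2N}{n(N+2)}\operatorname{tr}A^2\Big).\tag{16}$$

Write $\epsilon_A=\max_{i,k}|A_{ik}|$. For $r=3$, the triangle has the same limiting coefficient for $s$ and $s'$, and all other sums are $O(n\epsilon_A)$. For $r=4$, the term $(\operatorname{tr}A^2)^2$ has the same limiting coefficient. Connected graphs on three or four vertices give $O(n)$, and the rest give $O(n^2\epsilon_A)$. Thus
$$|\delta_r|\le n^{r-2}\big(o(1)+C\epsilon_A\big),\qquad r=3,4.\tag{17}$$

**Step 2. The diagonal of $A_j$.** Put $u=j/n$. In this step, conditional means are given $s_1,\dots,s_j$, the $O(\cdot)$ bounds hold in every $L^r$, and the $o(\cdot)$ bounds hold in $L^1$, uniformly in $j<p$.

Step 1 gives $v_i=O(1)$ and $|v|^2=N-j+O(\sqrt n)$. The conditional mean of $vv^\top$ is $(n/N)P_j$. Entrywise, $A_{j+1}-A_j$ is therefore $O(1/n)$, with conditional mean $-A_j/(N-j)+O(n^{-3/2})$. Burkholder's inequality applied to $A_j/(N-j)$ shows that every entry of $A_j$ is $O(n^{-1/2})$. Hence $\epsilon_{A_j}=o(1)$ and $D_j:=D(A_j)=O(1)$.

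Next,
$$D_{j+1}-D_j=-\frac{2\sum_i(A_j)_{ii}v_i^2}{|v|^2}+\frac{\sum_iv_i^4}{|v|^4}-\frac1n.$$
By Step 1, $\sum_i(A_j)_{ii}v_i^2$ is $O(1)$ and has conditional mean $(n/N)D_j$. The conditional mean of $v_i^4$ is $3(1-u)^2+\varkappa(1-u)^4+o(1)$. So the increment is $O(1/n)$, with conditional mean
$$\frac1n\Big(-\frac{2D_j}{1-u}+2+\varkappa(1-u)^2+o(1)\Big).$$
The martingale part sums to $O(n^{-1/2})$. Solving the linear recursion with $D_0=0$ gives
$$D_j=2u(1-u)+\varkappa u(1-u)^2+o(1).$$
Since $\operatorname{tr}A_j^2=j(1-j/N)$, formula (16) becomes $\delta_2=\varkappa^2u(1-u)^2+o(1)$.

**Step 3. The coefficients.** Fix $w=it$. Replacing $s_{j+1}$ by $s'$ turns $q_j$ into a $\mathrm{Beta}((N-j)/2,j/2)$ variable $q_j'$, with $q_0'=1$. Expand $q^w$ to fourth order about $1-j/N$. The remainder has mean $O(n^{-5/2})$, so (17) and Step 2 give, in $L^1$,
$$\mathbb E(q_j^w\mid s_1,\dots,s_j)=\mathbb E(q_j')^w\Big(1+\frac{\varkappa^2w(w-1)u}{2n^2}\Big)+o(n^{-2}).$$
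Multiply these relations by successive conditioning. Evaluate the beta moments with
$$\log\frac{\Gamma(a+w)}{\Gamma(a)}=w\log a+\frac{w(w-1)}{2a}-\frac{w(w-1)(2w-1)}{12a^2}+O(a^{-3}).$$
The result is
$$\mathbb Ee^{w\log\det\rho_n}=\exp\Big(a_nw+\tfrac12b_n^2w^2-\tfrac23\lambda_nw^3\Big)\big(1+o(1/n)\big),\tag{18}$$
where the negligible event $\det\rho_n=0$ is ignored.

Let $F$ be the cut-off version of $\log\det\rho_n$. By Step 2 of Section 6.5, the left side of (18) also equals $\exp(\sum_{r\le4}\kappa_r(F)w^r/r!+O(n^{-2}))$. Both exponents have expansions in $1/n$ with coefficients continuous in $y_n$, by Lemma 6.1 and the Euler–Maclaurin formula. Comparing them for all $t$, along sequences with $y_n$ a fixed rational number, shows that their coefficients agree through order $1/n$.

Up to errors $O(n^{-2})$, the first three cumulants of $F$ are therefore $a_n$, $b_n^2$ and $-4\lambda_n$, and each higher cumulant is zero. Steps 2 and 3 of Section 6.5, applied to $(F-a_n)/b_n$ with $L=1$, prove the theorem. ∎

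## References

- Akita, T., Jin, J. and Wakaki, H. (2010). High-dimensional Edgeworth expansion of a test statistic on independence and its error bound. *J. Multivariate Anal.* 101.
- Anderson, G. W. and Zeitouni, O. (2006). A CLT for a band matrix model. *Probab. Theory Related Fields* 134.
- Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* 32.
- Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21.
- Bao, Z. and He, Y. (2023). Quantitative CLT for linear eigenvalue statistics of Wigner matrices. *Ann. Appl. Probab.* 33.
- Bao, Z., Lin, L.-C., Pan, G. and Zhou, W. (2015). Spectral statistics of large dimensional Spearman's rank correlation matrix and its application. *Ann. Statist.* 43.
- Bao, Z. and Munoz George, D. (2024). Ultra high order cumulants and quantitative CLT for polynomials in random matrices. arXiv:2411.11341.
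- Berkowitz, R. (2018). A local limit theorem for cliques in $G(n,p)$. Preprint.
- Bickel, P. J. and van Zwet, W. R. (1978). Asymptotic expansions for the power of distribution-free tests in the two-sample problem. *Ann. Statist.* 6.
- Box, G. E. P. (1949). A general distribution theory for a class of likelihood criteria. *Biometrika* 36.
- Chen, C.-F., Garza-Vargas, J., Tropp, J. A. and van Handel, R. (2024). A new approach to strong convergence. arXiv:2405.16026.
- Chen, C.-F., Garza-Vargas, J. and van Handel, R. (2024). A new approach to strong convergence II. The classical ensembles. arXiv:2412.00593.
- Chen, H. and Wang, C. (2024). Large dimensional Spearman's rank correlation matrices: The central limit theorem and its applications. arXiv:2411.15861.
- Collins, B. and Nagatsu, M. (2026). Smooth multi-trace statistics of classical ensembles: Large $N$ expansions, cumulants, and matrix integrals. arXiv:2602.04614.
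- Cui, J., Hu, J., Bai, Z. and Hu, G. (2025). On the rate of convergence in the CLT for LSS of large-dimensional sample covariance matrices. arXiv:2506.02880.
- Does, R. J. M. M. (1983). An Edgeworth expansion for simple linear rank statistics under the null-hypothesis. *Ann. Statist.* 11.
- Dong, Z., Han, F. and Yao, J. (2026). Limiting spectral distributions of large consistent rank correlation matrices. arXiv:2604.26396.
- Götze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. *Z. Wahrsch. Verw. Gebiete* 50.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- Li, Z., Wang, Q. and Li, R. (2021). Central limit theorem for linear spectral statistics of large dimensional Kendall's rank correlation matrices and its applications. *Ann. Statist.* 49.
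- Sah, A. and Sawhney, M. (2022). Local limit theorems for subgraph counts. *J. London Math. Soc.* 105.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Xiao, H. and Zhou, W. (2010). Almost sure limit of the smallest eigenvalue of some sample correlation matrices. *J. Theoret. Probab.* 23.
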